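# The deterministic cost of unknown multipliers in the trust-region subproblem with several ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the trust-region subproblem on a ball, $k$ Lanczos steps generate a subspace containing the $k$th conjugate gradient (CG) iterate for the optimality system, although the Lagrange multiplier is unknown. Zhang and Shen [*SIAM J. Sci. Comput.*, 40 (2018), pp. A2005–A2032] built a restarted method on this fact and suggested extending it to several constraints. We determine the cost of such an extension in exact arithmetic, when each query returns the products of the problem matrices with one vector. For one ball and $p-1$ ellipsoids with a positive definite Lagrangian Hessian, $\binom{k+p-1}{p}$ queries give a relative objective error bounded by a condition-number multiple of the error of $k$ CG steps with the exact multipliers. Our main result is a converse. For $p\ge2$ and $k\ge18p$, every deterministic algorithm needs at least $\lfloor k/(9p)\rfloor^p$ queries to obtain half of the optimal decrease on some strictly convex problem whose CG error is exponentially small in $k$. The dimension and condition numbers of this problem are polynomial in the lower bound. Thus the deterministic worst-case cost of keeping up with CG is $(\Theta(k/p))^p$.

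**Key words.** Lanczos method, Krylov subspace, trust-region subproblem, Lagrange multiplier, matrix-vector complexity

**AMS subject classifications.** 90C20, 90C60, 65F10, 65K05

## 1. Introduction

This paper studies the number of matrix-vector products needed to solve

$$
\min\ f(s):=\tfrac12 s^{\rm T}Hs+g^{\rm T}s
\quad\text{subject to}\quad \|s\|_{M_j}\le\Delta_j,\quad j=0,\dots,q. \tag{1.1}
$$

Here $H\in\mathbb R^{n\times n}$ is symmetric, $g\ne0$, $\Delta_j>0$, $M_0=I$, and $M_1,\dots,M_q$ are symmetric positive definite. We put $p=q+1$. The case $q=0$ is the trust-region subproblem (TRS), and $q=1$ is the concentric form of the Celis–Dennis–Tapia (CDT) problem [2]. For $q\ge1$ we also allow $\Delta_0=\infty$, which covers the TRS with a general weight matrix.

The solution of a nondegenerate TRS satisfies $(H+\lambda_0I)s=-g$. A shift does not change a Krylov subspace, so the generalized Lanczos trust-region (GLTR) method [5] searches the space that CG would search if $\lambda_0$ were known. This observation underlies its convergence theory [1, 16]. It gives more than a bound in terms of the condition number: GLTR benefits from fast convergence of CG whatever the cause.

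Zhang and Shen [15] retained this feature under restarting by adding a second Krylov subspace that absorbs the error in the multiplier. They closed by suggesting that one such subspace for each multiplier, together with nested restarts, might yield efficient methods for several constraints. This leads to the question treated here: *if CG with the exact multipliers solves (1.1) in $k$ steps, how many products are needed without them?*

Related work falls into three groups.

- Subspaces generated by several matrices are used for quadratic matrix polynomials [6] and parametric model reduction [3, 14]. A block Lanczos method for the CDT problem is analyzed in [11]. These constructions do not show how large a subspace is necessary.
- Zhang and Lan [17] solve smooth convex constrained problems with nearly the worst-case oracle complexity of minimizing the optimal Lagrangian. Wang and Kılınç-Karzan [13] give accelerated methods for a class of exact semidefinite relaxations. These guarantees involve smoothness and conditioning, rather than the actual convergence of CG on the given problem.
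- The lower bounds in [1, 4, 7, 17] are likewise expressed through conditioning, dimension, or accuracy. We know of no published bound for (1.1) that is superlinear in the number of exact-multiplier CG steps.

We show that, for deterministic algorithms in exact arithmetic that access the matrices only through products, the answer is $(\Theta(k/p))^p$ when $p\ge2$ and $k\ge18p$. The upper bound follows from a known subspace. The lower bound is our contribution. It permits arbitrary query vectors and unlimited memory, and so covers every deterministic choice of auxiliary subspaces, multiplier updates, and restarts. It holds for strictly convex problems, even if the multipliers of the ellipsoids are known in advance to a prescribed relative accuracy. The linear cost of GLTR is therefore special to a single ball: a second constraint makes it quadratic, and a third makes it cubic.

Section 2 gives the upper bound. Section 3 states the main theorem and sets up a model problem. Section 4 contains the central construction, and section 5 completes the proof. Final remarks are in section 6.

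**Notation.** We write $\mathcal K_k(A,v)=\operatorname{span}(v,Av,\dots,A^{k-1}v)$, and $\mathbb P_k$ for the real univariate polynomials of degree at most $k$. The orthogonal projector onto $\mathcal V$ is $\Pi_{\mathcal V}$, and $e_j$ is a coordinate vector of the space at hand. Norms and transposes also denote Hilbert space norms and adjoints.

A *query* at $v$ returns $(Hv,M_1v,\dots,M_qv)$. A *deterministic algorithm* knows $g$, the radii, and all size and accuracy parameters. Its queries and its output are arbitrary functions of the earlier answers. Only queries are counted.

## 2. A Lanczos-type method for several constraints

We call (1.1) *nondegenerate* if there are a feasible $s_{\rm opt}$ and multipliers $\lambda_j\ge0$, vanishing for inactive constraints, such that

$$
H_{\rm opt}:=H+\sum_{j=0}^q\lambda_jM_j\succ0,\qquad H_{\rm opt}s_{\rm opt}=-g. \tag{2.1}
$$

Then every $s$ satisfies

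$$
f(s)-f(s_{\rm opt})=\tfrac12\|s-s_{\rm opt}\|_{H_{\rm opt}}^2
+\tfrac12\sum_{\lambda_j>0}\lambda_j\big(\Delta_j^2-\|s\|_{M_j}^2\big), \tag{2.2}
$$

so $s_{\rm opt}$ is the unique global minimizer. Let $\varkappa$ be the largest spectral condition number among $H_{\rm opt},M_1,\dots,M_q$. The relative error of $k$ CG steps for (2.1), started at zero, is

$$
{\rm err}_k=\min_{x\in\mathcal K_k(H_{\rm opt},g)}
\frac{\|x-s_{\rm opt}\|_{H_{\rm opt}}}{\|s_{\rm opt}\|_{H_{\rm opt}}}.
$$

Algorithm 2.1 applies the Rayleigh–Ritz procedure to the multiparameter moment subspace of [3, 14].

**Algorithm 2.1.**

1. Set $c_0=g$. For multi-indices $\iota\in\mathbb N_0^p$ with $0<|\iota|<k$, compute $c_\iota=Hc_{\iota-e_0}+\sum_{j=1}^qM_jc_{\iota-e_j}$, omitting terms with a negative index.
2. Project (1.1) onto $\mathcal U_k(g):=\operatorname{span}\{c_\iota:|\iota|<k\}$.
3. Return a global minimizer $\widehat s$ of the projected problem.

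**Theorem 2.1.** *Algorithm 2.1 uses at most $\binom{k+p-1}{p}$ queries. If (1.1) is nondegenerate, then*

$$
0\le f(\widehat s)-f(s_{\rm opt})\le4\varkappa\,{\rm err}_k\,|f(s_{\rm opt})|.
$$

*Proof.* One query at each $c_\iota$ suffices for steps 1 and 2, which gives the count. The $c_\iota$ with $|\iota|=i$ are the coefficients of $(a_0H+\sum_{j\ge1}a_jM_j)^ig$ as a polynomial in $a$. By shift invariance, $\mathcal U_k(g)$ contains $\mathcal K_k(H_{\rm opt},g)$, and hence the CG iterate $x$.

Put $b=\varkappa\,{\rm err}_k$. If $b>1$, compare $\widehat s$ with zero. Otherwise, the inequalities $\|x-s_{\rm opt}\|_{M_j}\le b\|s_{\rm opt}\|_{M_j}$ show that $y=x/(1+b)$ is feasible. For each active constraint they give $\|y\|_{M_j}\ge\Delta_j(1-b)/(1+b)$, so $\Delta_j^2-\|y\|_{M_j}^2\le4b\Delta_j^2$. Also,

$$
\|y-s_{\rm opt}\|_{H_{\rm opt}}^2\le\frac{4b^2}{(1+b)^2}\|s_{\rm opt}\|_{H_{\rm opt}}^2\le4b\|s_{\rm opt}\|_{H_{\rm opt}}^2 .
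$$

Now compare (2.2) at $s=y$ with (2.2) at $s=0$. ∎

*Remark 2.1.* For a restart at $s_0$, the space $\mathcal U_k(g)+\mathcal U_{k+1}(s_0)$ contains $s_0+\mathcal K_k(H_{\rm opt},H_{\rm opt}s_0+g)$. When $q=0$, it is the double Krylov subspace of [15] with lengths $k$ and $k+1$.

## 3. The lower bound

### 3.1. The main result

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $q\ge1$ and $m\ge2$ be integers, let $0<\epsilon\le1/4$, and suppose*

$$
p=q+1,\qquad k=9pm,\qquad N=m^p,\qquad n\ge(p+11)N.
$$

*There are $g\in\mathbb R^n$ and radii $\Delta_j$ such that, for every deterministic algorithm making fewer than $N$ queries, some positive definite $H,M_1,\dots,M_q$ satisfy the following.*

(i) *Problem (1.1) is nondegenerate. Its multipliers are unique and positive, and $1\le\lambda_j\le1+\epsilon$ for $j\ge1$.*

(ii) *$\varkappa\le(N/\epsilon)^C$ and $\varkappa\,{\rm err}_k\le\epsilon^k$.*

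(iii) *The output $\widehat s$, whether feasible or not, satisfies*

$$
f(\widehat s)\ge-\epsilon|f(s_{\rm opt})|,\qquad
\|\widehat s-s_{\rm opt}\|_{H_{\rm opt}}^2\ge(1-\epsilon)\|s_{\rm opt}\|_{H_{\rm opt}}^2 .
$$

*The theorem also holds with $\Delta_0=\infty$, except that then $\lambda_0=0$.*

Let $Q(p,k)$ be the least number of queries with which a deterministic algorithm finds a feasible $s$ satisfying $f(s)\le\frac12f(s_{\rm opt})$ on every nondegenerate problem, of any dimension, with $\varkappa\,{\rm err}_k\le1/8$.

**Corollary 3.2.** *For $p\ge2$ and $k\ge18p$,*

$$
\Big(\frac{k}{18p}\Big)^p\le\Big\lfloor\frac{k}{9p}\Big\rfloor^p\le Q(p,k)\le\binom{k+p-1}{p}\le\Big(\frac{3k}{p}\Big)^p .
$$

*Proof.* The upper bounds follow from Theorem 2.1 and $\binom rp\le(er/p)^p$. For the lower bound, take $m=\lfloor k/(9p)\rfloor$ and $\epsilon=1/4$ in Theorem 3.1, and note that ${\rm err}_k$ is nonincreasing in $k$. An algorithm using fewer than $N$ queries on the stated class can be cut off after $N-1$ queries on all other inputs. ∎

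*Remark 3.1.*

(1) With $m=2$ and $\epsilon=1/4$, CG needs $18p$ steps, while every deterministic algorithm needs $2^p$ queries. Here $\log\varkappa$ is $O(p)$, and $n$ can be chosen with $\log n=O(p)$. Thus no deterministic query bound polynomial in $k$, $p$, $\log\varkappa$, and $\log n$ is possible.

(2) With $q=1$ and $\Delta_0=\infty$, the problem is the weighted TRS. GLTR uses solves with $M_1$ to follow CG preconditioned by $M_1$. Following unpreconditioned CG with products alone takes $\Theta(k^2)$ deterministic queries in the worst case.

The proof uses a model with three active parts. A short *path* with very small weights carries almost all of the solution. A *box* of commuting multiplication operators, on which $g$ has a tiny component, keeps polynomials of degree $N$ from reaching the end of the path. A *tree* lets us cancel the box component for one choice of multipliers, after which CG traverses the path quickly. The main step is to show that $N$ queries always leave such a cancellation available.

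### 3.2. A model problem

Fix the parameters of Theorem 3.1, and set

$$
d=qm,\qquad h=d+3m,\qquad D=d+h,\qquad \nu=4pm+1,\qquad \Gamma=(N/\epsilon)^{pm}.
$$

Note that $4\le2p\le pm\le N$, $h\le2pm$, and $D\le3pm$. Let $\tau=(\epsilon/N)^{C_0}$, where $C_0$ is a large absolute constant chosen last. Thus $\tau^{pm}=\Gamma^{-C_0}$.

We write $X\lesssim Y$ if $X\le\Gamma^cY$ for an absolute constant $c$ that does not depend on $C_0$. In particular, every factor $(N/\epsilon)^{O(pm)}$ is $\lesssim1$.

The model space is $\mathcal H=\mathcal T\oplus\mathcal B\oplus\mathcal P\oplus\mathcal Z$, with the following summands. In each of them $j=0,\dots,q$.

- **Tree.** Let $\mathcal T=\bigoplus_{i=0}^{D-1}(\mathbb R^p)^{\otimes i}$. We call the $i$th summand *level* $i$, and denote the unit vector of level 0 by $y_0$. Let $S_jw=w\otimes e_j$ below the top level and $S_j=0$ on it. These are truncated creation operators on the full Fock space [12]. Put $R_j=3I+S_j+S_j^{\rm T}$, so that $I\preceq R_j\preceq5I$.
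- **Box.** Let $\mathcal B=L^2(\Omega)$, where $\Omega=[N^{-2},1]^p$ carries the product Chebyshev probability measure. Let $B_j$ be multiplication by $x_j$.
- **Path.** Let $\mathcal P=\mathbb R^\nu$, and define the symmetric matrix $L$ by $x^{\rm T}Lx=\sum_{i<\nu}(x_i-x_{i+1})^2$. Paths are a standard device in lower bounds [8].
- **Spare directions.** Let $\mathcal Z$ be an infinite-dimensional Hilbert space.

For a number $\eta>0$ fixed below, define

$$
A_j=R_j\oplus B_j\oplus\tau L\oplus I,\qquad g=(y_0,\ \eta\mathbf 1,\ e_1,\ 0).
$$

Write $x_i=x_\nu+\sum_{i\le l<\nu}(x_l-x_{l+1})$. The Cauchy–Schwarz inequality then gives $L+e_\nu e_\nu^{\rm T}\succeq\nu^{-2}I$. By interlacing, the nonzero eigenvalues of $L$ lie in $[\nu^{-2},4]$. With $\mu=\tau/\nu^2$, we have on $\mathcal H$

$$
A_j+\tau e_\nu e_\nu^{\rm T}\succeq\mu I. \tag{3.1}
$$

Let $\mathcal H_t$ be the span of $\mathcal Z$ and all vectors $A_{j_1}\cdots A_{j_i}g$ with $0\le i\le t$.

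**Lemma 3.3.** *Let $v$ be a polynomial in $p$ variables of degree at most $3N$. If every coordinate of $z\in\mathbb C^p$ is within $2N^{-2}$ of $[N^{-2},1]$, then $|v(z)|\lesssim\|v\|_{\mathcal B}$.*

*Proof.* Expand $v$ in at most $(3N+1)^p$ orthonormal products of Chebyshev polynomials. After the affine map onto $[-1,1]$, each coordinate of $z$ is within $5N^{-2}$ of that interval. At such points the Chebyshev polynomials of degree at most $3N$ are bounded by

$$
\cosh\big(3N\operatorname{arccosh}(1+5N^{-2})\big)\le e^{3\sqrt{10}}.
$$

Apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.4.** *There is a choice of $\eta$ with $0<\eta\lesssim\tau^{4pm}$ for which every $v\in\mathcal H_N$ satisfies*

$$
|e_\nu^{\rm T}v|\le\frac{\|v\|}{2\nu},\qquad v^{\rm T}A_0v\ge\frac\mu2\|v\|^2. \tag{3.2}
$$

*Proof.* For any $\eta$, the box and path components of $v$ are $\eta P$ and $P(\tau L,\dots,\tau L)e_1$, where $P$ is a polynomial of degree at most $N$. Write $P(t,\dots,t)=\sum_ic_it^i$. Lemma 3.3 and Cauchy's estimate on $|t|=N^{-2}$ give $|c_i|\lesssim N^{2i}\|v\|/\eta$.

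Since $e_\nu^{\rm T}L^ie_1=0$ for $i<4pm$, and $4\tau N^2\le1/2$ for large $C_0$,

$$
|e_\nu^{\rm T}v|\lesssim\frac{\|v\|}{\eta}\sum_{i\ge4pm}(4\tau N^2)^i\lesssim\frac{\tau^{4pm}}{\eta}\|v\|.
$$

If $\Gamma^{c_1}$ is the total implied factor, take $\eta=2\nu\Gamma^{c_1}\tau^{4pm}$. The second inequality in (3.2) follows from the first and (3.1). ∎

We keep this $\eta$. For large $C_0$ we have $\eta\le1$, and hence $\|g\|\le2$.

## 4. Cancellation at an unexplored multiplier

Throughout this section, $\mathcal V\subset\mathcal H_N$ is an arbitrary subspace of dimension at most $N$. It will be the span of the queries. Its projection $\mathcal V_B$ onto $\mathcal B$ consists of polynomials of degree at most $N$.

Put $G=N^{9p}$. The candidate multipliers form the grid

$$
\mathcal G=\big\{a=(1,a_1,\dots,a_q):\ a_j\in\{1+\epsilon i/G:\ 1\le i\le G\}\big\}.
$$

For $a\in\mathcal G$, write $A(a)=\sum_{j=0}^qa_jA_j$ and $\ell_a(x)=a^{\rm T}x$. On $\mathcal B$, the operator $A(a)$ is multiplication by $\ell_a$. Let $g'=(y_0,\eta\mathbf 1,0,0)$. We shall prove the following result.

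**Theorem 4.1.** *For large $C_0$, there are $a\in\mathcal G$ and a symmetric operator $E$, supported on $\mathcal T\oplus\mathcal B$, with $E\mathcal V=\{0\}$ and $\|E\|\le N^{-2}/2$, such that*

$$
\Big\|\prod_i\big(A(a)+E-t_iI\big)g'\Big\|\lesssim\eta^{4/3}
$$

*for a list of fewer than $h+D$ numbers $t_i\in[N^{-2},11p]$.*

The exponent $4/3>1$ is what matters: it makes this vector far smaller than the box component of $g$.

### 4.1. Interpolation and the tree

**Lemma 4.2.** *There is an absolute constant $c_2$ such that every subset of $\mathcal G$ with at least $N^{-6p}G^q$ points contains a set $\Lambda$ of $m^q$ points with the following property. For each $a\in\Lambda$ there are $\zeta_{a,1},\dots,\zeta_{a,d}\in\mathbb R^p$ with*

$$
\prod_{i=1}^d\zeta_{a,i}^{\rm T}b=\delta_{ab}\quad(b\in\Lambda),\qquad
\prod_{i=1}^d\|\zeta_{a,i}\|_1\le\Gamma^{c_2}. \tag{4.1}
$$

*Proof.* Put $\Sigma=\sum_{i=1}^G1/i\le1+9p\ln N\le N^3$. We prove a claim by induction on the number $r$ of free coordinates.

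*Suppose a subset of the $r$-dimensional grid has at least $\theta G^r$ points, where $\theta G\ge m\Sigma^r$. Then it contains $m^r$ points whose Lagrange polynomials can be chosen as products of $r(m-1)$ affine factors. For each such polynomial, the product of the $\ell_1$ coefficient norms of its factors is at most $\big((6m\Sigma/\epsilon)^r/\theta\big)^{m-1}$.*

For $r=0$ the set is one point, $\theta\le1$, and the empty product will do.

For $r\ge1$, group the points by their first free coordinate, and let $n_1\ge\dots\ge n_G$ be the sizes of these fibers. Some $i$ satisfies $in_i\ge\theta G^r/\Sigma$, since otherwise $\sum n_i<\theta G^r$. As $n_i\le G^{r-1}$, we have $i\ge m$. Each of the $i$ largest fibers has at least $\theta'G^{r-1}$ points, where $\theta'=\theta G/(i\Sigma)\ge\theta/\Sigma$. The induction hypothesis therefore applies to them.

Select $m$ of these fibers whose first coordinates are pairwise at least $\epsilon\lfloor i/m\rfloor/G\ge\epsilon i/(2mG)$ apart. Separating one from the others takes $m-1$ univariate Lagrange factors. Each has coefficient norm at most

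$$
\frac{6mG}{\epsilon i}=\frac{6m\Sigma}{\epsilon}\cdot\frac{\theta'}{\theta}.
$$

This proves the claim.

Take $r=q$ and $\theta=N^{-6p}$, so that $\theta G=N^{3p}\ge m\Sigma^q$. Affine functions of $(b_1,\dots,b_q)$ are linear in $b$ because $b_0=1$. Pad the list of factors with $e_0$. ∎

We also put $\zeta_{a,i}=e_0$ for $i>d$. Then (4.1) holds for products of every length at least $d$.

For $a\in\mathcal G$, let $y_i=a^{\otimes i}$ for $0\le i<D$, and $y_{-1}=y_D=0$. With $\alpha=3\|a\|_1$ and $\beta=\|a\|^2$,

$$
A(a)y_i=y_{i+1}+\alpha y_i+\beta y_{i-1}\qquad(0\le i<D).
$$

Define $\pi_{-1}=0$, $\pi_0=1$, and $\pi_{i+1}=(t-\alpha)\pi_i-\beta\pi_{i-1}$. Then $\pi_i(A(a))y_0=y_i$ for $i\le D$.

The $\pi_i$ are monic scaled Chebyshev polynomials of the second kind. They are orthogonal, with norms $\beta^{i/2}\ge1$, for a probability measure on $[\alpha-2\sqrt\beta,\alpha+2\sqrt\beta]\subset[1,10p]$. Their zeros lie in this interval.

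Give $\mathbb P_{h-1}$ the inner product in which $\pi_0,\dots,\pi_{h-1}$ are orthonormal, and denote its norm by $|\cdot|_a$. The preceding facts imply

$$
|\phi|_a\le\max_{0\le t\le10p}|\phi(t)|\le\max_{t\in\mathbb C,\ |t|\le10p}|\phi(t)|\lesssim|\phi|_a. \tag{4.2}
$$

Let $\mathcal T'$ be the sum of levels $d,\dots,D-1$, and let $\mathcal W=\Pi_{\mathcal T'}\mathcal V$. Define $Y_a:\mathbb P_{h-1}\to\mathcal T'$ by $Y_a\pi_i=y_{D-1-i}$, so that

$$
Y_a^{\rm T}w=\sum_{i=d}^{D-1}(w^{\rm T}y_i)\,\pi_{D-1-i}. \tag{4.3}
$$

Let $\Psi_a$ be the span of the right singular vectors of $(I-\Pi_{\mathcal W})Y_a$ with singular values at least $\gamma:=1/(2N\Gamma^{c_2})$. By the singular value decomposition, every $\phi\in\Psi_a$ has a representation

$$
\phi=Y_a^{\rm T}w,\qquad w\in\mathcal T',\quad w\perp\mathcal V,\quad\|w\|\le|\phi|_a/\gamma. \tag{4.4}
$$

**Lemma 4.3.** *For every set $\Lambda$ as in Lemma 4.2, $\sum_{a\in\Lambda}\dim\Psi_a^\perp\le N$.*

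*Proof.* Take $\phi_a\in\Psi_a^\perp$ and put $y=\sum_{a\in\Lambda}Y_a\phi_a$. Pairing level $i\ge d$ of $y$ with $\zeta_{a,1}\otimes\dots\otimes\zeta_{a,i}$ recovers the coefficient of $\pi_{D-1-i}$ in $\phi_a$. Hence $|\phi_a|_a\le\Gamma^{c_2}\|y\|$, and

$$
\|(I-\Pi_{\mathcal W})y\|\le\gamma\sum_{a\in\Lambda}|\phi_a|_a\le\|y\|/2.
$$

If $\Pi_{\mathcal W}y=0$, then $y=0$ and all $\phi_a$ vanish. So $(\phi_a)_a\mapsto\Pi_{\mathcal W}y$ is injective, and $\dim\mathcal W\le N$. ∎

### 4.2. Choosing the multiplier

For each $a$, fix an orthonormal basis $\phi_1,\dots,\phi_r$ of $\Psi_a$. We suppress its dependence on $a$.

**Lemma 4.4.** *There is an absolute constant $c_3$ such that, with $\delta=\Gamma^{-c_3}$, some $a\in\mathcal G$ has $\Psi_a\ne\{0\}$ and*

$$
\sum_{i,j=1}^r\|\phi_i(\ell_a)v_j-\phi_j(\ell_a)v_i\|^2\ge\delta^2\sum_{i=1}^r\|v_i\|^2
\quad\text{for all }v_1,\dots,v_r\in\mathcal V_B. \tag{4.5}
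$$

*Proof.* Suppose that, for some $\delta>0$, no $a$ has these properties. It suffices to show that $1\lesssim\delta$.

*Step 1: local approximation.* Let $X=\Omega\cap N^{-6}\mathbb Z^p$. For $\xi\in X$, let $\mathbb D$ be the closed polydisc of radius $N^{-8}$ about $\xi$, and let $\|\cdot\|_{\mathbb D}$ be the maximum norm on it. We claim that each $a$ has a point $\xi\in X$ and a function $\Theta_a$, holomorphic near $\mathbb D$ and real at real points, such that

$$
\Theta_a(\xi)=1,\qquad\|\Theta_a\|_{\mathbb D}\lesssim1,\qquad
\min_{v\in\mathcal V_B}\|\phi(\ell_a)\Theta_a-v\|_{\mathbb D}\lesssim\delta|\phi|_a\quad(\phi\in\Psi_a). \tag{4.6}
$$

If $\Psi_a=\{0\}$, take $\Theta_a=1$ and any $\xi$. Otherwise choose a tuple violating (4.5). Renumber and scale it so that $\|v_1\|=1\ge\|v_i\|$. Then

$$
\|\phi_i(\ell_a)v_1-\phi_1(\ell_a)v_i\|\le\sqrt h\,\delta. \tag{4.7}
$$

The maximum of $|v_1|$ on $\Omega$ is at least 1. By Markov's inequality [10], each partial derivative is bounded by $3N^2$ times this maximum. Hence $|v_1|\ge1/2$ at all points of $\Omega$ within $\ell_\infty$ distance $1/(6pN^2)$ of a maximizer. Since $hN^{-6}\le1/(6pN^2)$, these points include $h$ consecutive points of $X$ in the $x_0$ direction.

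The values of $\ell_a$ at these $h$ points are $N^{-6}$ apart, and $\phi_1$ has fewer than $h$ complex zeros. So at one of the points, which we call $\xi$, the value $\ell_a(\xi)$ is at least $N^{-6}/2$ from every zero.

For $x\in\mathbb D$ we have $|\ell_a(x)-\ell_a(\xi)|\le2pN^{-8}\le N^{-6}/4$ and $|\ell_a(x)|\le10p$. Thus every zero $z$ of $\phi_1$ and every $t\in[0,10p]$ satisfy

$$
|t-z|\le(1+80pN^6)\,|\ell_a(x)-z|.
$$

Multiplying over the zeros and using (4.2) gives $\|1/\phi_1(\ell_a)\|_{\mathbb D}\lesssim1$.

Put $\Theta=v_1/\phi_1(\ell_a)$. By Lemma 3.3 and (4.2), both $\|\Theta\|_{\mathbb D}$ and $1/|\Theta(\xi)|$ are $\lesssim1$. The polynomial in (4.7) has degree at most $3N$, so Lemma 3.3 also gives $\|\phi_i(\ell_a)\Theta-v_i\|_{\mathbb D}\lesssim\delta$. Hence $\Theta_a=\Theta/\Theta(\xi)$ satisfies (4.6).

*Step 2: $3N$ functions near a space of dimension at most $2N$.* Since $X$ has at most $N^{6p}$ points, a single $\xi$ serves at least $N^{-6p}G^q$ values of $a$. Choose $\Lambda$ among these by Lemma 4.2. Consider the $3m\cdot m^q=3N$ functions

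$$
F_{a,i}=\big(\ell_a-\ell_a(\xi)\big)^i\,\Theta_a,\qquad a\in\Lambda,\quad d\le i<h.
$$

They satisfy $\|F_{a,i}\|_{\mathbb D}\lesssim1$. By (4.2), the polynomial $(t-\ell_a(\xi))^i$ has norm $\lesssim1$. Split it into its components in $\Psi_a$ and $\Psi_a^\perp$. By (4.6), each $F_{a,i}$ has distance $\lesssim\delta$, in $\|\cdot\|_{\mathbb D}$, from

$$
\mathcal F=\mathcal V_B+\sum_{b\in\Lambda}\{\phi(\ell_b)\Theta_b:\ \phi\in\Psi_b^\perp\}.
$$

Lemma 4.3 gives $\dim\mathcal F\le2N$.

*Step 3: a determinant.* For the same indices, define functionals by directional derivatives:

$$
\mathcal L_{a,i}F=\frac1{i!}\,\partial_{\zeta_{a,1}}\cdots\partial_{\zeta_{a,i}}F(\xi).
$$

Cauchy's estimate and (4.1) give $|\mathcal L_{a,i}F|\le\Gamma^{c_2}N^{8i}\|F\|_{\mathbb D}\lesssim\|F\|_{\mathbb D}$.

Let $\Xi$ be the $3N\times3N$ matrix with entries $\mathcal L_{a,i}F_{b,j}$. An entry vanishes if $j>i$. By (4.1), it equals $\delta_{ab}$ if $j=i$. Therefore $\det\Xi=1$.

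By Step 2, the singular values of $\Xi$, in decreasing order, satisfy $\sigma_1\lesssim1$ and $\sigma_{2N+1}\lesssim\delta$. Taking the $N$th root of $1\le\sigma_1^{2N}\sigma_{2N+1}^{N}$, we obtain $1\le\sigma_1^2\sigma_{2N+1}\lesssim\delta$. ∎

### 4.3. Proof of Theorem 4.1

Take $a$ from Lemma 4.4. By (4.4), choose $w_i\in\mathcal T'$ with $w_i\perp\mathcal V$, $Y_a^{\rm T}w_i=\phi_i$, and $\|w_i\|\lesssim1$. The functions $\varphi_i=\phi_i(\ell_a)$ and $\varpi=\pi_D(\ell_a)$ have maximum norm $\lesssim1$ on $\Omega$.

*Step 1: the perturbation.* Define $b^0\in\mathcal B^r$ by

$$
b^0_1=-\frac{\eta\,\varpi\,\varphi_1}{\varphi_1^2+\eta^{2/3}},\qquad b^0_i=0\quad(i>1).
$$

Since $|t|/(t^2+\eta^{2/3})\le\eta^{-1/3}/2$ for real $t$, we have $\|b^0\|\lesssim\eta^{2/3}$.

Let $T:\mathcal B^r\to\mathcal B^{r\times r}$ be the map $Tv=(\varphi_iv_j-\varphi_jv_i)_{i,j}$, so that $\|T\|\lesssim1$. By (4.5), the rule $Tv\mapsto\langle b^0,v\rangle$ defines a linear functional on $T\mathcal V_B^r$ of norm at most $\|b^0\|/\delta$. Let $c\in T\mathcal V_B^r$ represent it, and put $b=b^0-T^{\rm T}c$. Then

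$$
b_i\perp\mathcal V_B,\qquad\|b\|\lesssim\eta^{2/3},\qquad\sum_i\varphi_ib_i=\varphi_1b_1^0. \tag{4.8}
$$

The last identity holds because $T$ annihilates $(\varphi_ix)_i$ for every $x\in\mathcal B$.

Set $E_1=\sum_ib_iw_i^{\rm T}$ and $E=E_1+E_1^{\rm T}$. All $b_i$ and $w_i$ are orthogonal to $\mathcal V$, so $E\mathcal V=\{0\}$. Moreover, $\|E\|=\|E_1\|\lesssim\eta^{2/3}$, so $\|E\|\le N^{-2}/2$ for large $C_0$. On $\mathcal T\oplus\mathcal B$, the spectrum of $A_*:=A(a)+E$ therefore lies in $\mathcal I=[N^{-2},11p]$.

*Step 2: cancellation.* First consider the block triangular operator $\widetilde A=A(a)+E_1$. For $i\le D$, the tree component of $\pi_i(\widetilde A)g'$ is $y_i$. Its box component $x^{(i)}$ satisfies

$$
x^{(i+1)}=(\ell_a-\alpha)x^{(i)}-\beta x^{(i-1)}+E_1y_i,\qquad x^{(-1)}=0,\quad x^{(0)}=\eta\mathbf 1.
$$

Solving this recurrence and using (4.3) and (4.8), we get

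$$
x^{(D)}=\eta\varpi+\sum_{i=0}^{D-1}\pi_{D-1-i}(\ell_a)E_1y_i
=\eta\varpi+\sum_i\varphi_ib_i
=\frac{\eta^{5/3}\varpi}{\varphi_1^2+\eta^{2/3}}.
$$

Let $\chi=\phi_1\pi_D$. Since $y_D=0$,

$$
\|\chi(\widetilde A)g'\|=\|\varphi_1x^{(D)}\|\lesssim\eta^{4/3}.
$$

Next, for $j<h+D$,

$$
A_*^jg'-\widetilde A^jg'=\sum_{i<j}A_*^{j-1-i}E_1^{\rm T}\widetilde A^ig'.
$$

The operator $E_1^{\rm T}$ sees only the box component of $\widetilde A^ig'$, whose norm is $\lesssim\eta+\|E_1\|\lesssim\eta^{2/3}$. The displayed difference thus has norm $\lesssim\eta^{4/3}$. The monomial coefficients of $\chi$ are $\lesssim1$ by Cauchy's estimate on the unit circle. Hence $\|\chi(A_*)g'\|\lesssim\eta^{4/3}$.

*Step 3: moving the zeros.* The zeros of $\pi_D$ already lie in $\mathcal I$. For each complex zero $z$ of $\phi_1$, let $\hat z$ be the nearest point of $\mathcal I$. For $t\in\mathcal I$ we have $|t-\hat z|\le\min(|t-z|,11p)$, and so

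$$
(10p+|z|)\,|t-\hat z|\le(21p+|t-z|)\,|t-\hat z|\le32p\,|t-z|.
$$

If $c_*$ is the leading coefficient of $\phi_1$, then (4.2) gives $1\le|c_*|\prod_z(10p+|z|)$. It follows that

$$
\prod_z|t-\hat z|\le(32p)^h|\phi_1(t)|\qquad(t\in\mathcal I).
$$

Let the $t_i$ be the points $\hat z$ and the zeros of $\pi_D$, with multiplicity. The spectral theorem completes the proof. ∎

## 5. Proof of Theorem 3.1

### 5.1. Answering the queries

We use the classical device of choosing coordinates as the algorithm runs [7]. Give the algorithm a fixed vector of $\mathbb R^n$ with the same norm as the model vector $g$, and the radii

$$
\Delta_0=\frac1{2\sqrt\nu\,\tau^2}\quad(\text{or }\Delta_0=\infty),\qquad\Delta_j^2=\frac8\mu\quad(j\ge1).
$$

We maintain a linear isometry $J$ from a subspace of $\mathbb R^n$ into $\mathcal H$. Initially it sends the given vector to $g$. A query $v$ is handled in three steps.

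1. If $v$ is outside the domain, extend $J$ by sending the new orthogonal direction to a direction in $\mathcal Z$ orthogonal to the current range.
2. Extend $J$, using at most $p$ unused directions of $\mathbb R^n$, so that its range contains every $A_jJv$.
3. Return $J^{-1}(A_0+\tau^2I)Jv$ and $J^{-1}A_jJv$ for $j=1,\dots,q$.

By induction, the range lies in $\mathcal H_t$ after $t$ queries. Treat the output as one more query, and let $\mathcal V$ be the span of the images of all queries. Then $\mathcal V\subset\mathcal H_N$ and $\dim\mathcal V\le N$. The domain of $J$ has dimension at most $1+(p+1)N$.

Apply Theorem 4.1 to $\mathcal V$, and write $A_*=A(a)+E$. We construct the problem in $\mathcal H$ first and then compress it to $\mathbb R^n$. Each smallness condition on $\tau$ below holds for large $C_0$.

### 5.2. Making $a$ the exact multiplier

Let $u$ be the normalized constant vector of $\mathcal P$, so that $u^{\rm T}g=u^{\rm T}e_\nu=\nu^{-1/2}$. Each of $A_0+E,A_1,\dots,A_q$ annihilates $u$ and is at least $\mu I$ on $u^\perp$. In particular, $A_*\succeq A_j$ for $j\ge1$. For $\sigma>0$, the vector $s(\sigma)=-(A_*+\sigma I)^{-1}g$ satisfies

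$$
s(\sigma)=-\frac{u}{\sqrt\nu\,\sigma}+s',\qquad s'\perp u,\qquad\|s'\|\le\frac2\mu,\qquad s(\sigma)^{\rm T}A_*s(\sigma)\le\frac4\mu. \tag{5.1}
$$

If $\Delta_0$ is finite, then (5.1) gives $\|s(2\tau^2)\|\ge\Delta_0>\|s(3\tau^2)\|$. In that case choose $\sigma\in[2\tau^2,3\tau^2]$ with $\|s(\sigma)\|=\Delta_0$. If $\Delta_0=\infty$, take $\sigma=\tau^2$. Put $s_{\rm opt}=s(\sigma)$.

Choose orthonormal $\omega_1,\dots,\omega_q\in\mathcal Z$ orthogonal to $\mathcal V$, and set

$$
z_j=(I-\Pi_{\mathcal V})e_\nu+\omega_j.
$$

Then $z_j\perp\mathcal V$ and $\|z_j\|^2\le2$. By (3.2), $\|\Pi_{\mathcal V}e_\nu\|\le1/(2\nu)$, so $z_j^{\rm T}u\ge1/(2\sqrt\nu)$. Now (5.1) yields

$$
\frac1{7\nu\tau^2}\le|z_j^{\rm T}s_{\rm opt}|\le\frac3{\tau^2},\qquad
\rho_j:=\frac{\Delta_j^2-s_{\rm opt}^{\rm T}A_js_{\rm opt}}{(z_j^{\rm T}s_{\rm opt})^2}\in[\tau^3,\ 400\nu^4\tau^3].
$$

Define

$$
M_j=A_j+\rho_jz_jz_j^{\rm T},\qquad H=A_0+E+\tau^2I-\sum_{j=1}^qa_j\rho_jz_jz_j^{\rm T}.
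$$

On $\mathcal V$, these operators agree with those used to answer the queries. The upper bound on $\rho_j$ gives $H\succeq\frac12\tau^2I$.

With $\lambda_0=\sigma-\tau^2$ and $\lambda_j=a_j$ for $j\ge1$, we obtain $H_{\rm opt}=A_*+\sigma I$. The choice of $\rho_j$ gives $\|s_{\rm opt}\|_{M_j}=\Delta_j$ for $j\ge1$. So (2.1) holds, and every constraint with finite radius is active with a positive multiplier.

For $1\le i,j\le q$, we have $\omega_i^{\rm T}s_{\rm opt}=0$ and $\omega_i^{\rm T}M_js_{\rm opt}=\delta_{ij}\rho_jz_j^{\rm T}s_{\rm opt}$. Thus $s_{\rm opt},M_1s_{\rm opt},\dots,M_qs_{\rm opt}$ are linearly independent, and the multipliers are unique.

It remains to bound $M_j$ from below. Write $x=cu+y$ with $y\perp u$. From $|c|/(2\sqrt\nu)\le|z_j^{\rm T}x|+\sqrt2\|y\|$ we get

$$
\|x\|^2\le17\nu\big((z_j^{\rm T}x)^2+\|y\|^2\big)\le17\nu\tau^{-3}\,x^{\rm T}M_jx.
$$

Also $\|M_j\|\le6$ and $\tau^2I\preceq H_{\rm opt}\preceq12pI$. Therefore

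$$
\varkappa\le102\,\nu\tau^{-3}\le(N/\epsilon)^{4C_0}. \tag{5.2}
$$

This proves (i) and the first part of (ii) in $\mathcal H$.

### 5.3. The errors of CG and of the algorithm

Let $\theta$ run through the numbers $t_i$ of Theorem 4.1 and the $\nu$ eigenvalues of $A_*$ on $\mathcal P$. Put

$$
\psi(t)=\prod_\theta\Big(1-\frac t{\theta+\sigma}\Big),\qquad\text{so that}\qquad
\psi(H_{\rm opt})=\prod_\theta\frac{\theta I-A_*}{\theta+\sigma}.
$$

Then $\psi(0)=1$ and $\deg\psi\le h+D+4pm=(7p+3)m\le k$. Hence $s_{\rm opt}-\psi(H_{\rm opt})s_{\rm opt}\in\mathcal K_k(H_{\rm opt},g)$.

The operator $\psi(H_{\rm opt})$ vanishes on $\mathcal P$. One of the path eigenvalues is zero, and the other $4pm$ lie in $[\mu,11p]$. Since $H_{\rm opt}\succeq N^{-2}I$ on $\mathcal T\oplus\mathcal B$, Theorem 4.1 gives

$$
\|\psi(H_{\rm opt})s_{\rm opt}\|_{H_{\rm opt}}\le N\|\psi(H_{\rm opt})g'\|\lesssim\eta^{4/3}\tau^{-4pm}\sigma^{-1}.
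$$

By (5.1), $\|s_{\rm opt}\|_{H_{\rm opt}}^2\ge1/(\nu\sigma)$. Using $\eta\lesssim\tau^{4pm}$, $\sigma\ge\tau^2$, (5.2), and $pm\ge4$, we conclude that

$$
\varkappa\,{\rm err}_k\lesssim\tau^{4pm/3-4}\le\tau^{pm/3}=\Gamma^{-C_0/3}.
$$

For large $C_0$ this gives $\varkappa\,{\rm err}_k\le\Gamma^{-9}\le\epsilon^k$, which completes (ii).

Let $v\in\mathcal V$ be the image of the output. By (3.2), $v^{\rm T}Hv\ge v^{\rm T}A_0v\ge\mu\|v\|^2/2$. Hence

$$
f(v)\ge\frac\mu4\|v\|^2-2\|v\|\ge-\frac4\mu\ge-\frac\epsilon2\|s_{\rm opt}\|_{H_{\rm opt}}^2 ,
$$

where the last step uses $\|s_{\rm opt}\|_{H_{\rm opt}}^2\ge1/(3\nu\tau^2)$ and $24\nu^3\tau\le\epsilon$. By (2.2), $\|s_{\rm opt}\|_{H_{\rm opt}}^2\le2|f(s_{\rm opt})|$. Since $H_{\rm opt}\succeq H$, we also have

$$
\|v-s_{\rm opt}\|_{H_{\rm opt}}^2\ge\|s_{\rm opt}\|_{H_{\rm opt}}^2+2f(v).
$$

Both inequalities in (iii) follow.

### 5.4. Compression to $\mathbb R^n$

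Extend $J$ to an isometry of $\mathbb R^n$ into $\mathcal H$ whose range contains $\mathcal K_k(H_{\rm opt},g)$, $s_{\rm opt}$, and $\omega_1,\dots,\omega_q$. This takes at most $(p+1)N+k+p\le(p+11)N$ dimensions. Any remaining directions are sent into $\mathcal Z$.

The matrices $J^{\rm T}HJ$ and $J^{\rm T}M_jJ$ reproduce all the answers, so the algorithm returns the same output on them. They inherit the spectral bounds proved above. The vector $J^{\rm T}s_{\rm opt}$ satisfies (2.1) with the same multipliers and constraint values, and the vectors $J^{\rm T}\omega_i$ again show that the multipliers are unique.

Finally, $J$ maps the $k$th Krylov subspace of the compressed problem onto $\mathcal K_k(H_{\rm opt},g)$, and it preserves objective values and energy norms. Thus (i)–(iii) hold in $\mathbb R^n$ with $C=4C_0$. ∎

## 6. Concluding remarks

We have determined, up to a factor $54^p$, the deterministic query cost of keeping up with $k\ge18p$ steps of exact-multiplier CG under $p\ge2$ constraints. Additional Krylov subspaces can absorb several unknown multipliers, as Zhang and Shen proposed. If the method must benefit from every instance of fast CG convergence, however, each added constraint raises the exponent of its cost by one. No deterministic restarting scheme avoids this. Guarantees based only on conditioning, such as those of [17], are not affected.

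The theorem has three limits. It concerns exact arithmetic, it does not allow solves with the $M_j$, and it does not cover randomized algorithms, because $E$ is chosen after the queries. In the hard problems, CG is fast because of a precise cancellation for the given $g$, and such behavior can be sensitive to perturbations (compare [9]). We leave open whether the exponent $p$ persists for randomized algorithms, or when CG is required to be fast for every right-hand side.
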